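# How Many Bits Does the Coarse Gradient Method Need for Non-linear Classification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with quantized activations are trained by the coarse gradient method, which uses a straight-through estimator (STE) in the backward pass. For classes lying in orthogonal subspaces, Long, Yin and Xin proved a convergence theorem that assumes bounded iterates and puts no restriction on the bit-width. We ask which bit-widths guarantee learning from every nonzero initialization, and give an exact answer. A class of dimension $d$ is always learned, in time average, if and only if its hidden neurons cannot be split into $d+1$ groups that are each too weak to outscore a competing class. Sufficiency holds for all STEs considered by those authors, with a polynomial rate and no assumption on the iterates. Necessity holds for the ReLU and log-tailed ReLU STEs, where an open set of initializations is trapped in a permanent oscillation. With equal output weights $v$ and equally many neurons per class, $b$ bits suppress wrong predictions at every width exactly when $2^b-1\ge d+1/v$. Two bits already suffice for a wide network to represent a perfect classifier.

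## 1. Introduction

Low-bit activations make neural networks cheaper to run, but they turn the sample loss into a piecewise constant function of the weights. The usual remedy is to back-propagate through a surrogate of the activation [1]. The resulting search direction is called a coarse gradient.

The bit-width must be chosen before training starts. It must be large enough for a good classifier to exist. We show that a guarantee of *finding* one can require more bits, and we determine how many in the model of Long, Yin and Xin [8].

Two features of their quantizer create the difficulty. It rounds up, so a neuron of a wrong class emits a full quantization level on a half-space however small its weight becomes. It also saturates, so a neuron of the right class cannot compensate by growing. With few bits, the wrong neurons therefore have to turn away from the inputs on which the right class is weak. Whether they are bound to find such a direction is a question of convex geometry.

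### 1.1 Related Works

Yin et al. [14] analyzed STEs for regression with binary activations and Gaussian inputs. The closest work to ours is [8], which treats multi-bit activations, hinge loss and subspace data. Its theorem gives vanishing coarse gradients if the iterates are bounded, and perfect classification at accumulation points whose weight directions are distinct. The companion paper [9] studies unquantized ReLU networks on the same kind of data, also assuming boundedness.

Later results concern other regimes. Jeong, Xin and Yin [7] bound the sample complexity of recovering a planted binary network. Ying [15] studies binary activations with the identity STE and zero initialization, where training reduces to the perceptron. Eamaz [3] proves that wide, randomly initialized networks, rounded to an unbounded grid, exactly fit finite samples with targets on the grid. Oscillations of STE training are known for quantized weights and for unattainable targets [3, 10, 12]. To our knowledge, no necessary and sufficient condition on the bit-width was known for the model of [8].

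We borrow three ideas. The growth of useful weights and the shrinking of harmful ones come from [8, 9]. Measuring progress along a separating direction is the perceptron argument [13]. Our use of Helly's theorem follows the proof of the centerpoint theorem [11], and similar covering conditions govern equilibria in voting games [4, 6].

### 1.2 Main Contributions

For arbitrary output weights in $(0,1)$ and every margin $\mu\in[0,1]$, we characterize the networks in which coarse gradient descent always learns to beat the competing classes by $\mu$. For the unit margin and a class of dimension $d$, the criterion is
$$
(2^b-1)\min_{S_0\sqcup\dots\sqcup S_d=J}\ \max_{0\le\alpha\le d}\ \sum_{j\in S_\alpha}v_j\ \ge\ 1+B. \tag{1.1}
$$
Here $J$ indexes the neurons of the class, $v_j$ are their output weights, and $B$ is the largest total output weight of another class.

For equal weights, comparing one saturated neuron with a whole competing class suggests that the bit-width must grow like the logarithm of the width. Criterion (1.1) shows that the logarithm of the *dimension* is enough, and that it is needed however wide the network is.

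### 1.3 Notations

We fix a class $i$ throughout.

| Symbol | Meaning |
|---|---|
| $q$ | top quantization level $2^b-1$ |
| $d$ | dimension of class $i$ |
| $\mathbb P,\ \mathbb E$ | probability and expectation over inputs of class $i$ |
| $\tilde w$ | unit vector in the direction of $w\ne0$ |
| $v(S)$ | $\sum_{j\in S}v_j$ |
| $a_+$ | $\max\{a,0\}$ |

## 2. Problem Setup

### 2.1 Data Assumptions

There are $n\ge2$ equally likely classes, lying in mutually orthogonal subspaces $V_1,\dots,V_n$ of a Euclidean space. We assume $d=\dim V_i\ge2$. For some $0<m<M$, each class has a bounded density on its subspace that is positive on the shell $\{m<|x|<M\}$ and zero elsewhere. Sets of inputs are understood as subsets of this shell.

Let $p$ be the density of class $i$. Let $C_p<\infty$ bound the density of $\langle e,x\rangle$ for all unit vectors $e\in V_i$. Since $|\langle e,x\rangle|<M$, we have $2MC_p\ge1$.

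### 2.2 Network Architecture

The hidden neurons are divided into nonempty sets $J_1,\dots,J_n$. Neuron $j$ has a trainable weight $w_j$ and a fixed output weight $v_j\in(0,1)$. We write $W=(w_j)_j$. The score of class $r$ is
$$
o_r(x)=\sum_{j\in J_r}v_j\,\sigma(\langle w_j,x\rangle),\qquad \sigma(s)=\min\{q,\lceil s\rceil_+\}.
$$
For an input of class $i$, let $\xi=\xi(x)$ be the smallest index maximizing $o_r(x)$ over $r\ne i$. The loss of class $i$ and the set on which it is incurred are
$$
l_i(W)=\mathbb E\,(1-o_i+o_\xi)_+,\qquad \Omega_W=\{x:o_i-o_\xi<1\}.
$$

We call the neurons in $J:=J_i$ *own neurons* and the others *rivals*, and put $B=\max_{r\ne i}v(J_r)$. Neuron $j$ is *active* at $x$ if $\langle w_j,x\rangle>0$. An input is *silent* if all its scores are zero.

### 2.3 Coarse Gradient Methods

As in [8], the backward pass replaces $\sigma'$ by $g'$, where
$$
g'=0\ \text{ on }(-\infty,0],\qquad 0<\delta\le g'\le\tilde\delta\ \text{ on }(0,\infty). \tag{2.1}
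$$
The coarse gradient of $l_i$ is
$$
\tilde\nabla_{w_j}l_i(W)=-v_j\,\mathbb E\big[(\mathbf 1_{j\in J_i}-\mathbf 1_{j\in J_\xi})\,\mathbf 1_{\Omega_W}(x)\,g'(\langle w_j,x\rangle)\,x\big],
$$
and likewise for the other classes. With learning rate $\eta>0$ and $h=\eta/n$, the iteration is
$$
W^{t+1}=W^t-h\sum_{r=1}^n\tilde\nabla l_r(W^t).
$$
We always assume
$$
0<h\le\frac{\delta}{8C_p\tilde\delta^2M^3}. \tag{2.2}
$$

## 3. Main Results and Outline of Proof

For $\mu\in[0,1]$, define the error set
$$
E_\mu(W)=\{x:\ o_\xi>0,\ \ o_i-o_\xi<\mu\}.
$$
In particular, $E_0$ is exactly the set where a wrong class outscores the true one.

**Definition.** A set $S\subseteq J$ is *$\mu$-light* if $q\,v(S)<\mu+B$. A *$\mu$-obstruction* is a partition $J=S_0\sqcup\dots\sqcup S_d$, with empty parts allowed, in which $S_0$ is $\mu$-light and $S_1,\dots,S_d$ are $1$-light.

Condition (1.1) says that there is no $1$-obstruction.

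**Theorem 3.1 (enough bits).** *Suppose there is no $\mu$-obstruction. Take any data as in Section 2.1, any STE satisfying (2.1), and any $W^0$ whose own neurons have nonzero projections on $V_i$. Then*
$$
\frac1T\sum_{t<T}\mathbb P\big(E_\mu(W^t)\big)\le CT^{-1/8}\qquad\text{for all }T\ge1,
$$
*with $C$ independent of $T$. If $\mu=1$ and $qv_j\ge1$ for all $j\in J$, the same bound holds for the averages of $|\tilde\nabla l_i(W^t)|$ and of the hinge loss on non-silent inputs.*

**Theorem 3.2 (too few bits).** *Suppose there is a $\mu$-obstruction, and that the STE also satisfies $g'=1$ on $(0,1)$. For every $\gamma\in(0,1)$ there are data as in Section 2.1 with the following property. For every learning rate satisfying (2.2), there is a nonempty open set of initializations from which*
$$
\mathbb P\big(E_\mu(W^t)\big)\ge1-\gamma\qquad\text{for all even }t.
$$
*Along these trajectories the own weights grow linearly in $t$, and $|\tilde\nabla l_i(W^t)|$ stays bounded away from zero.*

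The extra condition on $g$ holds for ReLU and for the log-tailed ReLU of [2]. Call class $i$ *$\mu$-learnable* if the average in Theorem 3.1 tends to zero for all the data, learning rates and initializations allowed there. For such $g$, the two theorems show that

> class $i$ is $\mu$-learnable if and only if there is no $\mu$-obstruction.

On a silent input all scores tie, so the prediction needs a tie-breaking rule. We use $\hat y(x)=\arg\max_r o_r(x)$ if $x$ is not silent, and $\hat y(x)=\arg\max_r o_r(-x)$ if it is. This rule plays no part in training.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1 with some $\mu>0$,*
$$
\frac1T\sum_{t<T}\mathbb P\big(\hat y(W^t,x)\ne i\big)\to0.
$$

**Corollary 3.4.** *Let each class have $k$ neurons, all with output weight $v$, and let $g$ be as in Theorem 3.2.*

1. *Class $i$ is $0$-learnable for every $k$ if and only if $q\ge d+1/v$.*
2. *It is $1$-learnable for every $k$ if and only if $q\ge d+1+1/v$.*
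3. *If $q\le d$, it is not $0$-learnable for any $k>d^2$.*
4. *If $b\ge2$ and $k\ge3d+2/v$, then $l_i=0$ on a nonempty open set of weights.*

The proof has four steps.

**Step 1: Reduce to counting active neurons.** Apart from a set of small average probability, loss occurs only where the active own neurons form a light set.

**Step 2: Find a separating direction.** Without an obstruction, Helly's theorem shows that either the error set is small or the loss lies almost in a half-space.

**Step 3: Use the boundedness of the rivals.** In the second case, every substantial update moves a rival in a fixed direction. This cannot happen often, because the rivals are bounded and the own directions change slowly.

**Step 4: Turn an obstruction into an oscillation.** We place data near the vertices of a simplex and assign one light group to each vertex. The neurons of one rival class then cross the origin together at every step.

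## 4. Space Decomposition

As observed in [8], $\tilde\nabla_{w_j}l_r$ lies in $V_r$ and depends only on the projections of the weights on $V_r$. By orthogonality, the projections on $V_i$ evolve on their own. From now on, $w_j$ denotes the projection on $V_i$.

Write $\Omega^t=\Omega_{W^t}$. The inputs that update neuron $j$ at time $t$ form the set
$$
A_j^t=\begin{cases}\Omega^t\cap\{\langle w_j^t,x\rangle>0\},& j\in J,\\ \Omega^t\cap\{\xi=r\}\cap\{\langle w_j^t,x\rangle>0\},& j\in J_r,\ r\ne i.\end{cases}
$$
With $G_j^t=\mathbb E[\mathbf 1_{A_j^t}\,g'(\langle w_j^t,x\rangle)\,x]$, the iteration becomes
$$
w_j^{t+1}=w_j^t+hv_jG_j^t\quad\text{(own)},\qquad w_j^{t+1}=w_j^t-hv_jG_j^t\quad\text{(rival)}. \tag{4.1}
$$

## 5. Learning Dynamics

The results of this section hold at every bit-width. We assume $w_j^0\ne0$ for $j\in J$. Constants $C$ may depend on the data, the network, $g$, $\eta$ and $W^0$, but not on time.

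**Lemma 5.1.** *For every event $A$ and unit vector $e\in V_i$,*
$$
\mathbb E\big[\mathbf 1_A|\langle e,x\rangle|\big]\ge\frac{\mathbb P(A)^2}{4C_p}. \tag{5.1}
$$
*Moreover, $h|G_j^t|\le h\tilde\delta M\le 1/(4M)$, and if $w_j^t\ne0$ then*
$$
\langle\tilde w_j^t,G_j^t\rangle\ge\frac{\delta}{4C_p}\mathbb P(A_j^t)^2\ge2Mh\,|G_j^t|^2. \tag{5.2}
$$

*Proof.* The left side of (5.1) equals
$$
\int_0^\infty\mathbb P\big(A\cap\{|\langle e,x\rangle|>s\}\big)\,ds\ \ge\ \int_0^\infty(\mathbb P(A)-2C_ps)_+\,ds=\frac{\mathbb P(A)^2}{4C_p}.
$$
Since $\langle\tilde w_j^t,x\rangle>0$ on $A_j^t$, this gives the first inequality in (5.2). The remaining claims follow from $|G_j^t|\le\tilde\delta M\,\mathbb P(A_j^t)$, (2.2) and $2MC_p\ge1$. ∎

The next lemma says that own neurons turn slowly, and that they are rarely updated by inputs that fail to saturate them.

**Lemma 5.2.** *For $j\in J$, the norm $|w_j^t|$ is nondecreasing, and*
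$$
\sum_{t\ge0}|\tilde w_j^{t+1}-\tilde w_j^t|^2\le C,\qquad \sum_{t<T}\mathbb P\big(A_j^t\cap\{\langle w_j^t,x\rangle\le q\}\big)\le CT^{2/3}.
$$

*Proof.* Let $\rho_t=|w_j^t|$. By (4.1), $\rho_{t+1}-\rho_t\ge hv_j\langle\tilde w_j^t,G_j^t\rangle$. Hence (5.2) gives
$$
\mathbb P(A_j^t)^2\le C(\rho_{t+1}-\rho_t),\qquad |w_j^{t+1}-w_j^t|^2\le\frac{\rho_{t+1}-\rho_t}{2M}. \tag{5.3}
$$
The identity $|w-w'|^2=(|w|-|w'|)^2+|w||w'|\,|\tilde w-\tilde w'|^2$ now yields
$$
|\tilde w_j^{t+1}-\tilde w_j^t|^2\le\frac1{2M}\Big(\frac1{\rho_t}-\frac1{\rho_{t+1}}\Big),
$$
and the first claim follows by telescoping.

For the second claim, let $R=T^{1/3}$. The times with $\rho_t\le R$ form an initial segment, and each step has length at most $1/(4M)$. By (5.3), the sum of $\mathbb P(A_j^t)^2$ over these times is at most $CR$. By Cauchy–Schwarz, they contribute at most $C\sqrt{TR}$.

At every other time, the event lies in the slab $\{0<\langle\tilde w_j^t,x\rangle\le q/R\}$. These times contribute at most $TC_pq/R$. Both contributions are $O(T^{2/3})$. ∎

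**Lemma 5.3.** *A rival $j$ satisfies $|w_j^t|\le\max\{|w_j^0|,1/M\}$ for all $t$, and*
$$
\sum_{t\ge0}\mathbb P\big(A_j^t\cap\{\langle w_j^t,x\rangle>1\}\big)\le C.
$$

*Proof.* If $|w_j^t|<1/(2M)$, then $|w_j^{t+1}|<1/M$ by Lemma 5.1. If $|w_j^t|\ge1/(2M)$, then (5.2) gives
$$
\begin{aligned}
|w_j^{t+1}|^2&\le|w_j^t|^2-hv_j\Big(2|w_j^t|-\frac1{2M}\Big)\langle\tilde w_j^t,G_j^t\rangle\\
&\le|w_j^t|^2-hv_j\langle w_j^t,G_j^t\rangle\\
&\le|w_j^t|^2-hv_j\delta\,\mathbb P\big(A_j^t\cap\{\langle w_j^t,x\rangle>1\}\big).
\end{aligned}
$$
Thus the ball $\{|w|\le1/M\}$ is invariant, and the norm does not increase outside it. The displayed inequality telescopes until the ball is entered. After that time the event is empty. ∎

Let $X^t$ be the union of the events in Lemma 5.2, over all own neurons, and in Lemma 5.3, over all rivals. Then
$$
\sum_{t<T}\mathbb P(X^t)\le CT^{2/3}. \tag{5.4}
$$

## 6. Landscape Properties

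Let $S^t(x)$ be the set of own neurons active at $x$ at time $t$.

**Lemma 6.1.** *If $x\in\Omega^t\setminus X^t$, then $o_i(x)=q\,v(S^t(x))$ and $S^t(x)$ is $1$-light. If $x\in E_\mu(W^t)\setminus X^t$, then $S^t(x)$ is $\mu$-light.*

*Proof.* At $x\in\Omega^t\setminus X^t$, every active own neuron has pre-activation above $q$, and every active neuron of $J_\xi$ has pre-activation at most $1$. Hence $o_i=q\,v(S^t(x))$ and $o_\xi\le B$. Both claims follow, since $E_\mu(W^t)\subseteq\Omega^t$. ∎

We use Helly's theorem in the following form [11]. A finite family of convex sets in a $(d-1)$-dimensional affine space has a common point if every $d$ or fewer of its members do.

**Proposition 6.2.** *Suppose there is no $\mu$-obstruction. Let $u_j\in V_i$, $j\in J$, be unit vectors, and let $S_0$ be $\mu$-light. Suppose that $\varepsilon>0$, $|x^*|\le M$, and $\langle u_j,x^*\rangle\le-\varepsilon$ for all $j\in J\setminus S_0$. Then there is a unit vector $e\in V_i$ such that*
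$$
\langle e,x\rangle\le\frac M\varepsilon\max_{j\in J\setminus S}\langle u_j,x\rangle_+\qquad\text{for every $1$-light }S\text{ and every }x.
$$

*Proof.* For $j\in J\setminus S_0$, put $y_j=u_j/|\langle u_j,x^*\rangle|$. These points have norm at most $1/\varepsilon$. They lie in the affine hyperplane $\{\langle y,x^*\rangle=-1\}$, which has dimension $d-1$. For each $1$-light $S$, let
$$
P_S=\operatorname{conv}\{y_j:\ j\in J\setminus(S_0\cup S)\}.
$$

Take $1$-light sets $S_1,\dots,S_d$, with repetitions allowed. If $S_0,\dots,S_d$ covered $J$, removing overlaps would produce a $\mu$-obstruction. So some $j$ lies in none of them, and $y_j\in P_{S_1}\cap\dots\cap P_{S_d}$.

By Helly's theorem, all the sets $P_S$ share a point $c$. From $\langle c,x^*\rangle=-1$ we get $|c|\ge1/M$. From $c\in P_S$ we get $\langle c,x\rangle\le\varepsilon^{-1}\max_{j\in J\setminus S}\langle u_j,x\rangle_+$. Take $e=\tilde c$. ∎

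We next prepare the geometry for Theorem 3.2. Identify $V_i$ with $\{x\in\mathbb R^{d+1}:x_0+\dots+x_d=0\}$, and let $s_0,\dots,s_d$ be the projections of the standard basis on this space. They span $V_i$ and satisfy
$$
\sum_\alpha s_\alpha=0,\qquad\langle s_\alpha,x\rangle=x_\alpha,\qquad |s_\alpha|^2=\frac d{d+1}.
$$
The open cone $K_\alpha=\{x:x_\alpha>0,\ x_\beta<0\text{ for }\beta\ne\alpha\}$ contains $s_\alpha$. Let $K=\bigcup_\alpha K_\alpha$.

**Lemma 6.3.** *There exist*

- *a point $y^+\in K_0$ with $|y^+|<1$ and $y^-:=y^+-s_0\in-K_0$,*
- *a smooth function $\psi\ge0$ with compact support in $K\cap\{1/2<|x|<2\}$,*
- *numbers $\lambda>0$ and $\theta\in(0,1/4)$,*

*such that the following hold, where $\Gamma(y)=\int_{\langle y,x\rangle>0}x\,\psi(x)\,dx$.*

*(a) If $|u|\le\theta$, the symmetric matrix $D\Gamma(y^++u)+D\Gamma(y^-+u)$ is at least $\lambda I$.*

*(b) If $|y-y^\pm|\le3\theta$ and $|x-s_\alpha|\le\theta$, then $\langle y,x\rangle$ has the sign of $y_\alpha^\pm$.*

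*(c) Let $x$ lie in $\operatorname{supp}\psi$ or within $\theta$ of some $s_\beta$. Then $x\in K$, and $\langle w,x\rangle$ has the sign of $x_\alpha$ whenever $|w-s_\alpha|\le2\theta$.*

*Proof.* Choose $y^+$ close to $s_0/2$ with pairwise distinct coordinates. Then $y^-$ also has distinct coordinates. Since $d\ge2$, the vector $s_0$ has repeated coordinates, so $y^+$ is not a multiple of $s_0$. Hence $y^+$ and $y^-$ are linearly independent.

Let $y$ be $y^+$ or $y^-$, and choose $\alpha$ so that $y_\alpha$ is neither its largest nor its smallest coordinate. The vectors $s_\alpha-s_\beta$ lie in the closure of $K_\alpha$, and $\langle y,s_\alpha-s_\beta\rangle=y_\alpha-y_\beta$ takes both signs. So $y^\perp$ contains a unit vector of the convex cone $K_\alpha$. Choose $\psi$ positive at such a vector for each of $y^+$ and $y^-$.

The map $\Gamma$ is smooth away from $0$, with
$$
D\Gamma(y)=\frac1{|y|}\int_{y^\perp}xx^\top\psi(x)\,d\mathcal H^{d-1}(x).
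$$
At $y^\pm$ this matrix is positive semidefinite. Its kernel is exactly $\mathbb Ry^\pm$, because $\psi$ is positive on a relatively open part of $(y^\pm)^\perp$. The two kernels meet only at $0$, so the sum of the two matrices is positive definite. This gives (a) for small $\theta$.

Statements (b) and (c) hold with strict signs when $\theta=0$. By compactness they hold for small $\theta$. ∎

## 7. Proof of Main Results

### 7.1 Proof of Theorem 3.1

Write $E^t=E_\mu(W^t)$ and $\varepsilon=T^{-1/8}$. The total turning of the own neurons up to time $t$ is
$$
D_t=\sum_{\tau<t}\sum_{j\in J}|\tilde w_j^{\tau+1}-\tilde w_j^\tau|.
$$
By Lemma 5.2 and Cauchy–Schwarz, $D_T\le C\sqrt T$. Group the times $t<T$ by the value of $\lfloor D_t/\varepsilon^2\rfloor$. This gives at most $C\sqrt T/\varepsilon^2$ intervals, and $|\tilde w_j^t-\tilde w_j^\tau|\le\varepsilon^2$ for $j\in J$ whenever $t$ and $\tau$ lie in the same interval.

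We claim that each interval $I$ satisfies
$$
\sum_{t\in I}\mathbb P(E^t)^2\le C\Big(1+\varepsilon^2|I|+\sum_{t\in I}\mathbb P(X^t)\Big). \tag{7.1}
$$
This is immediate if $\mathbb P(E^t\setminus X^t)\le|J|C_p\varepsilon$ for all $t\in I$.

Otherwise, take $\tau\in I$ at which this bound fails. The slabs $\{-\varepsilon<\langle\tilde w_j^\tau,x\rangle\le0\}$, $j\in J$, have total probability at most $|J|C_p\varepsilon$. So some $x^*\in E^\tau\setminus X^\tau$ avoids all of them. By Lemma 6.1, $S_0=S^\tau(x^*)$ is $\mu$-light. Proposition 6.2 therefore applies with $u_j=\tilde w_j^\tau$ and gives a unit vector $e$.

Let $t\in I$ and $x\in\Omega^t\setminus X^t$. The set $S^t(x)$ is $1$-light. For $j\in J\setminus S^t(x)$ we have $\langle\tilde w_j^t,x\rangle\le0$, and so $\langle u_j,x\rangle\le M\varepsilon^2$. It follows that
$$
\langle e,x\rangle\le M^2\varepsilon\qquad\text{for all }t\in I,\ x\in\Omega^t\setminus X^t. \tag{7.2}
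$$

Fix a rival $j$ and put $a_t=\mathbb P(A_j^t)$. Using $-\langle e,x\rangle=|\langle e,x\rangle|-2\langle e,x\rangle_+$, together with (5.1) and (7.2), we obtain for $t\in I$
$$
\begin{aligned}
-\langle e,G_j^t\rangle&\ge\frac{\delta}{4C_p}a_t^2-2\tilde\delta M^2\varepsilon a_t-2\tilde\delta M\,\mathbb P(X^t)\\
&\ge\frac\delta{8C_p}a_t^2-C\varepsilon^2-C\,\mathbb P(X^t).
\end{aligned}
$$
By (4.1), the left side equals $\langle e,w_j^{t+1}-w_j^t\rangle/(hv_j)$. Its sum over $I$ telescopes and is at most $C$ by Lemma 5.3. Hence $\sum_{t\in I}a_t^2$ is bounded by the right side of (7.1). Every $x\in E^t$ lies in $\Omega^t$ and has $o_\xi>0$, so it lies in $A_j^t$ for some rival $j$. This proves (7.1).

Summing (7.1) over the intervals and using (5.4) gives
$$
\sum_{t<T}\mathbb P(E^t)^2\le C\big(\sqrt T\,\varepsilon^{-2}+\varepsilon^2T+T^{2/3}\big)\le CT^{3/4}.
$$
The first assertion follows by Cauchy–Schwarz.

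Now let $\mu=1$ and $qv_j\ge1$ for all $j\in J$. If $j\in J$ and $x\in A_j^t\setminus X^t$, then $o_i\ge1$ by Lemma 6.1, so $x\in\Omega^t$ forces $o_\xi>0$. For a rival $j$, the inclusion $A_j^t\subseteq E^t$ holds by definition. Thus $\bigcup_jA_j^t\subseteq E^t\cup X^t$.

Only inputs in $\bigcup_jA_j^t$ contribute to the coarse gradient, and this union contains every non-silent input with positive loss. Both integrands are bounded, so the second assertion follows from the first and (5.4). ∎

### 7.2 Proof of Theorem 3.2

Let $S_0,\dots,S_d$ be a $\mu$-obstruction, and take the objects of Lemma 6.3. Below, $\varepsilon>0$ is small, and the constants in $O(\cdot)$ do not depend on $\varepsilon$, $t$ or $\eta$.

**The data.** Choose $\kappa_0\ge1$ with $\kappa_0/(\kappa_0+d)>1-\gamma$, and let $\kappa_1=\dots=\kappa_d=1$. Set $m=1/(2\kappa_0)$ and $M=2$. The balls
$$
Q_\alpha=\{x:|\kappa_\alpha x-s_\alpha|\le\theta\}\subset K_\alpha
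$$
lie in the shell. Let $\phi_\alpha$ be constant on $Q_\alpha$ and zero elsewhere, with $\int\phi_\alpha=\kappa_\alpha$. Then $\int x\,\phi_\alpha\,dx=s_\alpha$.

Choose real numbers $c_\alpha$ with
$$
\sum_\alpha c_\alpha s_\alpha=-\Gamma(y^+)-\Gamma(y^-). \tag{7.3}
$$
On the shell, define
$$
\pi=\sum_\alpha(1+\varepsilon c_\alpha)\phi_\alpha+\varepsilon\psi+\varepsilon^2,\qquad Z=\int\pi,\qquad p=\pi/Z.
$$
We have $Z=\kappa_0+d+O(\varepsilon)$. For small $\varepsilon$, the density $p$ is positive and bounded, and $\mathbb P(Q_0)\ge1-\gamma$. The other classes may have any admissible densities.

**The initializations.** Let $r\ne i$ be the smallest index with $v(J_r)=B$. Use the rescaled weights $z_j=Zw_j/(hv_j)$, and require
$$
|z_j^0-s_\alpha|<\theta\ \ (j\in S_\alpha),\qquad |z_j^0-y^+|<\varepsilon/2\ \ (j\in J_r),\qquad |w_j^0|<1/2\ \ (\text{other rivals}).
$$
These conditions define a nonempty open set.

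The condition on $g$ implies $\delta\le1\le\tilde\delta$, so $h\le1/16$ by Lemma 5.1. Hence $|w_j^0|<1/2$ also for $j\in J_r$. By Lemma 5.3, all rivals keep norm at most $1/2=1/M$. An active rival therefore always has $\sigma=g'=1$.

Consequently all neurons $j\in J_r$ are moved by the same map:
$$
z_j^{t+1}=z_j^t-F_t(z_j^t),\qquad F_t(y)=\int_{\Omega^t\cap\{\xi=r\}}\mathbf 1_{\{\langle y,x\rangle>0\}}\,x\,\pi(x)\,dx.
$$

**The invariant.** We prove the following statements by induction on $t$.

- (I) For $j\in S_\alpha$, $z_j^t$ is a positive multiple of a vector within $2\theta$ of $s_\alpha$.
- (II) The set $\{z_j^t:j\in J_r\}$ has diameter at most $\varepsilon$.
- (III) This set lies within $\theta$ of $y^+$ if $t$ is even, and within $2\theta$ of $y^-$ if $t$ is odd.

They hold at $t=0$. Assume that they hold up to time $t$. Write $y^\pm$ for $y^+$ or $y^-$ according as $t$ is even or odd.

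Consider $x\in\operatorname{supp}\psi\cup\bigcup_\beta Q_\beta$, and let $K_\alpha$ be the cone containing it. By (I) and (c), the own neurons active at $x$ are exactly those of $S_\alpha$. If all of $J_r$ is active at $x$, then $o_r=B$, and $\xi=r$ by the choice of $r$. In that case
$$
o_i-o_\xi\le q\,v(S_\alpha)-B<1, \tag{7.4}
$$
so $x\in\Omega^t\cap\{\xi=r\}$.

By (III) and (b), all of $J_r$ is active on $Q_\alpha$ when $y_\alpha^\pm>0$, and none of it is active there when $y_\alpha^\pm<0$. By (II) and (III), the part of the shell where some but not all of $J_r$ is active has volume $O(\varepsilon)$. Hence, for $j\in J_r$,
$$
F_t(z_j^t)=\sum_{\alpha:\,y_\alpha^\pm>0}(1+\varepsilon c_\alpha)s_\alpha+\varepsilon\,\Gamma(z_j^t)+O(\varepsilon^2). \tag{7.5}
$$
The same conclusions hold at all earlier times.

*Statement (II) at time $t+1$.* Work on the ball of radius $3\theta$ about $y^\pm$, which by (b) is bounded away from the origin. On this ball, the terms $\phi_\alpha$ contribute a constant to $F_t$, again by (b). The rest of $\pi$ is $O(\varepsilon)$. The part of the shell where $\langle y,x\rangle$ and $\langle y',x\rangle$ differ in sign has volume $O(|y-y'|)$. So $F_t$ is $O(\varepsilon)$-Lipschitz on the ball.

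Moreover, $F_t$ is the gradient of the convex function
$$
y\mapsto\int_{\Omega^t\cap\{\xi=r\}}\langle y,x\rangle_+\,\pi(x)\,dx.
$$
For small $\varepsilon$, its Jacobian is therefore symmetric with spectrum in $[0,1]$ almost everywhere in the ball. Hence $y\mapsto y-F_t(y)$ is $1$-Lipschitz there, and (II) persists.

*Statement (III) at time $t+1$.* If $t$ is even, write $z_j^t=y^++u$ with $|u|\le\theta$. Only $\alpha=0$ occurs in (7.5), so
$$
z_j^{t+1}=y^-+u+O(\varepsilon),
$$
which is within $2\theta$ of $y^-$.

If $t$ is odd, write $z_j^{t-1}=y^++u$ with $|u|\le\theta$, so that $z_j^t=y^-+u+O(\varepsilon)$. Add (7.5) at times $t-1$ and $t$. Every $\alpha$ occurs exactly once. Using $\sum_\alpha s_\alpha=0$ and (7.3), we find
$$
z_j^{t+1}=y^++u-\varepsilon H(u)+O(\varepsilon^2),
$$
where
$$
H(u)=\Gamma(y^++u)-\Gamma(y^+)+\Gamma(y^-+u)-\Gamma(y^-).
$$
By (a), $H(u)=\bar Hu$ for a symmetric matrix $\bar H\succeq\lambda I$ of norm $O(1)$. Thus, for small $\varepsilon$,
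$$
|z_j^{t+1}-y^+|\le(1-\lambda\varepsilon)\theta+O(\varepsilon^2)\le\theta.
$$

*Statement (I) at time $t+1$.* Let $j\in S_\alpha$ and $\tau\le t$. At time $\tau$, neuron $j$ is inactive on $Q_\beta$ for $\beta\ne\alpha$. Therefore
$$
|z_j^{\tau+1}-z_j^\tau-\ell_\tau s_\alpha|\le\theta\ell_\tau+O(\varepsilon),
$$
where
$$
\ell_\tau=\frac{1+\varepsilon c_\alpha}{\kappa_\alpha}\int_{A_j^\tau}g'(\langle w_j^\tau,x\rangle)\,\phi_\alpha(x)\,dx\ \ge0.
$$
At every second step $Q_\alpha\subseteq A_j^\tau$, by (7.4), and then $\ell_\tau\ge\delta/2$. So $\Lambda=1+\sum_{\tau\le t}\ell_\tau$ satisfies $\Lambda\ge\delta(t+1)/4$. Summing over $\tau$ gives
$$
|z_j^{t+1}-\Lambda s_\alpha|\le\theta\Lambda+O(\varepsilon)(t+1)\le2\theta\Lambda \tag{7.6}
$$
for small $\varepsilon$.

No smallness condition on $\varepsilon$ depended on $t$ or $\eta$, so the induction is complete.

**Conclusion.** At even times, all of $J_r$ is active on $Q_0$. Since $S_0$ is $\mu$-light, the first inequality in (7.4) gives $Q_0\subseteq E_\mu(W^t)$. Linear growth of the own weights follows from (7.6) and $|s_\alpha|>2\theta$. Finally, by (7.5), each $z_j$ with $j\in J_r$ moves a distance $|s_0|+O(\varepsilon)$ at every step. So the coarse gradient stays away from zero. ∎

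### 7.3 Proofs of the Corollaries

*Proof of Corollary 3.3.* Since $\mu>0$, class $i$ has the strictly largest score at every non-silent input outside $E^t=E_\mu(W^t)$. The own weights are nonzero, so almost surely $x$ and $-x$ are not both silent. An error therefore requires $x\in E^t$ or $-x\in E^t$.

For every $L>0$,
$$
\mathbb P(-x\in E^t)\le L\,\mathbb P(E^t)+\mathbb P\big(p(x)>Lp(-x)\big).
$$
Average over $t<T$ and let $T\to\infty$. Then let $L\to\infty$; the last term tends to zero because $p>0$ on the shell. ∎

*Proof of Corollary 3.4.* Here $S$ is $\mu$-light exactly when $q|S|<k+\mu/v$. Given a partition of $J$ into $d+1$ parts, let $s\ge1$ be the size of its largest part.

(1) Let $q\ge d+1/v$. If all parts have size $s$, then $qs>(d+1)s=k$, so $S_0$ is not $0$-light. Otherwise $k\le(d+1)s-1$, and
$$
qs\ge(d+1)s+(1/v-1)\ge k+1/v,
$$
so the largest part is not $1$-light. Conversely, if $q<d+1/v$, take $k=d$. The empty set and $d$ singletons form a $0$-obstruction.

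(2) If $q\ge d+1+1/v$, then $qs\ge(d+1)s+1/v\ge k+1/v$. Otherwise, take $k=d+1$. The singletons form a $1$-obstruction.

(3) A balanced partition has $s\le(k+d)/(d+1)$. Then $qs\le d(k+d)/(d+1)<k$ when $k>d^2$, so all its parts are $0$-light.

(4) Gale's lemma [5] states that if $k\ge2a+d-1$, there are $k$ unit vectors in $\mathbb R^d$ such that every open half-space bounded by a hyperplane through the origin contains at least $a$ of them. Take $a=\lfloor(k-d+1)/2\rfloor\ge(k-d)/2$.

By compactness, the $a$-th largest inner product of these vectors with $x$ has a positive lower bound on the shell. Use large multiples of them as own weights, and take rivals of norm below $1/M$. At these weights and all nearby ones, every input satisfies
$$
o_i-o_\xi\ge v(3a-k)\ge\frac{v(k-3d)}2\ge1.\qquad∎
$$

## 8. Examples

### 8.1 A Concrete Architecture

The synthetic experiment in [8] uses $d=2$, twelve neurons per class, $v=1/2$ and four bits. For this architecture, (1.1) reads $2q\ge7$. Three bits therefore suffice for all the data and initializations in Theorem 3.1. With two bits, three groups of four neurons form a $\mu$-obstruction for every $\mu>0$. With one bit they form a $0$-obstruction.

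### 8.2 Time Averages and Silent Inputs

Theorem 3.1 averages over time and leaves out silent inputs. Neither restriction can be removed from a statement covering all its initializations, however many bits are used.

Take two classes with $k$ neurons each and equal output weights, the ReLU STE, and a rotation-invariant density. Fix a unit vector $u$. Start all own neurons at $\rho_0u$ and all rivals at $\zeta_0u$, where $\rho_0>0$ and $0<\zeta_0<1/M$. By symmetry, the weights keep the form $\rho_tu$ and $\zeta_tu$, and $|\zeta_t|\le1/M$ by Lemma 5.3.

When $\zeta_t>0$, all the sets $A_j^t$ coincide, so the step preserves $\rho_t+\zeta_t$. These sets contain the slab $\{0<\rho_t\langle u,x\rangle\le1\}$. If $\zeta_t$ stayed positive from some time on, $\rho_t$ would be bounded. By (5.3), its increments would then be bounded below by a positive constant, a contradiction.

The increments depend on $\zeta_0$ only through the signs of $\zeta_0,\dots,\zeta_t$. So for fixed $\rho_0$, the sequence $\zeta_t$ hits zero for only countably many $\zeta_0$. For every other choice, $\zeta_t<0$ infinitely often, and at those times $\mathbb P(E_0(W^t))=1/2$. Thus the error of the last iterate does not tend to zero.

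If there is no $0$-obstruction, Theorem 3.1 shows that these times have density zero. At all other times, half of the inputs are silent.

## 9. Summary

We gave an exact criterion for coarse gradient descent to learn a subspace class from every nonzero initialization. It depends only on the bit-width, the dimension of the class and the output weights. For equal weights it requires about $\log_2(d+1/v)$ bits, although two bits can represent a perfect classifier.

The criterion is a worst-case statement. The failing initializations in Theorem 3.2 have positive probability under any nondegenerate Gaussian law, but we do not claim that this probability is large. We also do not claim that the exponent $1/8$ is optimal. The exact thresholds for stochastic updates, and for STEs that are not linear near the origin, remain open.
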